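# Denominators of moments on general compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Haar moments of a compact connected Lie group are rational numbers when they are taken in an integral basis of a faithful representation. We determine the growth of their least common denominator $D_n$ in degree at most $n$. Up to a factor $e^{O(\sqrt n)}$, it is a product of numbers $\operatorname{lcm}(1,\dots,\lfloor n/t_i\rfloor)$, one for each positive root, where the rational numbers $t_i$ are the jumps of a Hodge filtration. For orthonormal bases, this is the sharp lower bound for the denominators of the Weingarten maps of Diez and Miaskiwskyi, over all integral spanning sets of invariants. We compute the $t_i$ for the defining representation of every $\mathrm U(N)$, and for the 7-dimensional representation of $G_2$, where $\log D_n\sim\frac{67}{30}n$.

## 1 Introduction

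The exact evaluation of Haar integrals is a basic task in random matrix theory, lattice gauge theory and quantum information. For a compact connected Lie group $G$ with a faithful representation $V$, it comes down to the moments
$$\int_G g_{i_1j_1}\cdots g_{i_aj_a}\;g^{-1}_{k_1l_1}\cdots g^{-1}_{k_bl_b}\,dg. \tag{1.1}$$
In an integral basis of $V$ (Section 2.1) these numbers are rational. We study the least common denominator $D_n$ of all moments of degree $a+b\le n$, with $G$ and $V$ fixed and $n\to\infty$.

For the classical groups, the moments are given by the calculus of Weingarten [W], Collins [C] and Collins and Śniady [CS]. Diez and Miaskiwskyi [DM] extended it to all compact groups. They characterize the moments through integration by parts. They then express them by a Weingarten map, the pseudoinverse of the Gram matrix of a spanning set of invariant tensors, and evaluate it for $G_2$ in degree two.

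Since the spanning set is arbitrary, one may ask how simple this map can be made. We measure simplicity by the size of the denominators. The usual choice is then far from optimal: for permutations and fixed $N$, the denominators grow superexponentially. In an orthonormal basis, the best integral spanning sets have exactly the denominators of the moments themselves (Lemma 2.2). Thus $D_n$ marks the limit of any such improvement.

The poles of unitary moments as functions of $N$ have been known since de Wit and 't Hooft [WH]. Less is known for a fixed group. In rank one the moments are beta integrals, whose relation to least common multiples is classical; see Nair [N]. In general, Schur orthogonality gives lower bounds for $D_n$, and the extremal projector of Asherova, Smirnov and Tolstoy [AST] gives an exponential upper bound. Abbott, Kedlaya and Roe [AKR, §2.2] bound the denominators created by reducing pole orders in de Rham cohomology. In modular representation theory, Andersen's sum formula [An] gives the determinants of related Gram matrices, and Heidersdorf and Wenzl [HW] study the divisibility of traces. We know of no earlier determination of the growth rate of $D_n$ in higher rank, nor of a proof that the rate exists.

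Our first main result is Theorem 3.5. Put $L(x)=\operatorname{lcm}(1,\dots,\lfloor x\rfloor)$, and let $\ell$ be the number of positive roots. There are rational *thresholds* $0<t_1\le\dots\le t_\ell$ such that
$$D_n=e^{O(\sqrt n)}\prod_{i=1}^{\ell}L(n/t_i),\qquad\text{and so}\qquad \lim_{n\to\infty}\frac{\log D_n}{n}=\gamma:=\sum_{i=1}^\ell\frac1{t_i}. \tag{1.2}$$
A large prime $p$ enters $D_n$ for the $i$-th time in degree $pt_i+O(1)$. The proof treats integration by parts over the integers as de Rham cohomology. It then adapts the relation between Frobenius and the Hodge filtration due to Mazur [M] and Berthelot and Ogus [BO, §8].

In the second part of the paper we compute the thresholds in two cases. For the defining representation of $\mathrm U(N)$, Theorem 5.1 gives
$$\gamma=\sum_{m=1}^{\lfloor N^2/4\rfloor}\frac1m-\frac12\sum_{r=0}^{\lfloor N/2\rfloor-1}\frac1{r(N-r)+1}=2\log N+O(1), \tag{1.3}$$
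whereas the extremal projector only gives $\gamma\le N(N-1)/4$. For the 7-dimensional representation of $G_2$, Theorem 5.2 gives the thresholds $1,3,3,5,5,6$. For other groups we have the Hodge-theoretic formula but do not evaluate it. The exponents of the primes $p=O(\sqrt n)$ are bounded, not determined.

To see a threshold at work, consider
$$\int_{\mathrm U(N)}|g_{11}|^{2u}\,dg=\binom{u+N-1}{N-1}^{-1}.$$
A large prime $p$ appears here in degree $2u=2p+O(1)$, so $t_1\le2$. Higher powers of $p$ come from less obvious moments. For $N\ge4$ we will find $p^3$ near degree $4p$ and $p^5$ near degree $6p$, and show that neither occurs earlier.

## 2 Setting

### 2.1 Integral moments

Let $G$ be a compact connected Lie group of dimension $d$. Let $\mathbf G$ be the split reductive group over $\mathbb Z$ whose complex points form the complexification of $G$. We write $W$ for the Weyl group, $\rho$ for the half-sum of the positive roots, and $V_\mu$ for the irreducible representation of highest weight $\mu$. "Almost all $p$" means all but finitely many primes.

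Fix a faithful representation $V$ and an *integral basis*, that is, a basis of a $\mathbf G$-stable lattice in $V$. The standard basis for $\mathrm U(N)$ is an example. The moments (1.1) are the entries of the projection $T$ of $V^{\otimes a}\otimes(V^*)^{\otimes b}$ onto its invariants, and $T$ is defined over $\mathbb Q$. Let $\mathcal P_n\subset\mathbb Z[\mathbf G]$ be the $\mathbb Z$-span of the integrands of degree at most $n$. Then
$$\int\mathcal P_n=D_n^{-1}\mathbb Z .$$
We equip the weight space with the norm $\|\cdot\|$ whose unit ball is the convex hull of the weights of $V\oplus V^*$.

**Proposition 2.1.** *The number $D_n$ divides $\prod_{\alpha>0}L\bigl(n/\|\alpha\|+\langle\rho,\alpha^\vee\rangle\bigr)$. In particular, there is a constant $C$ with $v_p(D_n)\le\ell\lfloor\log_p(Cn)\rfloor$ for all $p$ and $n\ge1$.*

*Proof.* The operator $T$ is the projection onto the zero weight space, followed by the extremal projector. By [AST], the latter is the product, over the positive roots in a normal order, of operators which on the zero weight space read
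$$\sum_{k\ge0}(-1)^k\binom{k+\langle\rho,\alpha^\vee\rangle}{k}^{-1}\frac{f_\alpha^k}{k!}\,\frac{e_\alpha^k}{k!}.$$
The divided powers preserve the lattice, and only terms with $k\|\alpha\|\le n$ contribute. Finally, $\binom xk$ divides $L(x)$. ∎

### 2.2 Weingarten maps

Suppose that $T$ is rational in an orthonormal basis of $V$. Let $\tau$ be an integer matrix whose columns span the invariants, and let $\mathrm{Wg}$ be the pseudoinverse of $\tau^{\mathsf T}\tau$. By [DM, Theorem 4.6], we have $T=\tau\,\mathrm{Wg}\,\tau^{\mathsf T}$.

**Lemma 2.2.** *The least common denominator of $T$ divides that of $\mathrm{Wg}$. They are equal if the columns of $\tau$ form a $\mathbb Z$-basis of the invariants with integer coordinates.*

*Proof.* The first claim follows from the formula for $T$. The integer invariants form a direct summand of the lattice. So in the second case $\tau$ has an integer left inverse $\sigma$, and $\mathrm{Wg}=\sigma T\sigma^{\mathsf T}$. ∎

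For comparison, take $\mathrm U(N)$ and the permutations of $u$ letters. By [CS], the diagonal entries of $\mathrm{Wg}$ are $u!^{-2}\sum_\lambda\chi_\lambda(1)^3/\dim V_\lambda$. This is positive and at most $N^{3u}/u!^2$, so its denominator is at least $u!^2N^{-3u}$.

## 3 Integration by parts and denominators of moments

Let $\omega$ generate the invariant $d$-forms on $\mathbf G$. Since $G$ is a deformation retract of $\mathbf G(\mathbb C)$, the map $[f\omega]\mapsto\int f$ identifies $H^d_{\rm dR}(\mathbf G_{\mathbb Q})$ with $\mathbb Q$. Computing a moment therefore means reducing $f\omega$ to a multiple of $\omega$ by integration by parts. We now keep track of the divisions in this process.

### 3.1 Poles: Translation of the degree

Embed $\mathbf G_{\mathbb Q}$ in affine space by $g\mapsto(g,g^{-1})$, and let $\overline G$ be its projective closure. By Hironaka's theorem, blow-ups over the boundary give $\pi\colon X\to\overline G$ with $X$ smooth and projective, such that $Z=X\setminus\mathbf G$ is a simple normal crossings divisor. There is a $\pi$-ample divisor $B$ supported on $Z$. The pull-back $A$ of the hyperplane at infinity is effective with support $Z$.

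We spread out these data over a ring $R=\mathbb Z[1/M]$. We choose $M$ so that $R[\mathbf G]=\bigcup_nR\mathcal P_n$, and so that $X$ has a finite affine cover $(U_i)$ with étale coordinates in which the components of $Z$ are coordinate hyperplanes.

For an effective divisor $E$ supported on $Z$, put
$$\Omega^\bullet(E)=\Omega_X^\bullet(\log Z)\otimes\mathcal O(E).$$
Let $C(E)$ be its total Čech complex, with differential $\delta+\mathrm d$. Over $\mathbb Q$ it computes $H^\bullet_{\rm dR}(\mathbf G_{\mathbb Q})$; see [De, II.3]. Let $\Lambda(E)\subset\mathbb Q$ be the image of $H^d(C(E))$. It is a nonzero finitely generated $R$-module.

**Definition 3.1.** Let $j(E)$ be the largest $j$ for which the map $\mathbb H^d(X_{\mathbb Q},\Omega^{\ge j}(E))\to H^d_{\rm dR}(\mathbf G_{\mathbb Q})$ is nonzero. For $t\ge0$ put
$$\kappa(t)=j(\lfloor tA\rfloor)-j(0).$$

The function $\kappa$ is nondecreasing and right-continuous. It vanishes near $0$ and jumps only at rational numbers.

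**Lemma 3.2.** *There is a constant $c$ such that, for all $n\ge c$,*
$$\Lambda((n-c)A)\subset D_n^{-1}R\subset\Lambda((n+c)A).$$

*Proof.* If $\omega$ is a section of $\Omega^d(cA)$, then $\mathcal P_n\omega\subset H^0(\Omega^d((n+c)A))$. This gives the second inclusion.

For the first, replace $B$ by a multiple such that $R^q\pi_*\Omega^j(B)=0$ for all $q>0$ and all $j$. By Serre vanishing on $\overline G$, there is $c_1$ with $B+c_1A\ge0$ and
$$H^q(\Omega^j(B+nA))=0\qquad(q>0,\ n\ge c_1).$$
Hence $\Lambda(B+nA)$ is the image of $H^0(\Omega^d(B+nA))$. The direct sum of these spaces over $n\ge c_1$ is finitely generated over $\bigoplus_nR\mathcal P_n$. So the $n$-th one lies in $R\mathcal P_{n+c_2}\omega$ for a constant $c_2$. Therefore
$$\Lambda((n-c_1)A)\subset\Lambda(B+nA)\subset D_{n+c_2}^{-1}R.\qquad∎$$

### 3.2 Frobenius: Calculation of the index

Let $C'(E)$ be the same module as $C(E)$, with the differential $\delta+p\,\mathrm d$. Dividing $j$-forms by $p^j$ is a chain map $C'(E)\to C(E)\otimes\mathbb Q$. Let $\Lambda'(E)\subset\mathbb Q_p$ be the $\mathbb Z_p$-span of the resulting image of $H^d(C'(E))$.

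**Lemma 3.3.** *For fixed $E$ and almost all $p$, we have $\Lambda'(E)=p^{-j(E)}\mathbb Z_p$.*

*Proof.* Replace $p$ by an indeterminate $h$, and grade $C(E)[h]$ by giving $j$-forms degree $j$ and $h$ degree $-1$. The part of degree $j$ is the Čech complex of $\Omega^{\ge j}(E)$. Hence, over $\mathbb Q[h]$, the image of $H^d$ in $\mathbb Q[h^{\pm1}]$ is $h^{-j(E)}\mathbb Q[h]$.

The cohomology modules are finitely generated over $R[h]$. After inverting finitely many primes, this image is $h^{-j(E)}R[h]$, and each cohomology module is a direct sum of modules $R[h]$ and $R[h]/(h^e)$. Multiplication by $h-p$ is injective on such modules. So cohomology commutes with setting $h=p$. ∎

The next lemma is a form of Mazur's theorem with poles. We give a direct proof, gluing local Frobenius lifts with the simplicial de Rham complex of Dupont [Du].

**Lemma 3.4.** *For almost all $p$, the following holds for every effective divisor $E'$ supported on $Z$. With $E=\lfloor E'/p\rfloor$,*
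$$[\Lambda(E')\mathbb Z_p:\Lambda(0)\mathbb Z_p]=[\Lambda'(E):\Lambda'(0)].$$

*Proof.* Complete all complexes $p$-adically. They are bounded and torsion-free with finitely generated cohomology, so this tensors the cohomology with $\mathbb Z_p$. It suffices to construct a quasi-isomorphism $\Phi\colon C'(E)\to C(E')$ that restricts to a quasi-isomorphism $C'(0)\to C(0)$.

*Compatible lifts.* For a nonempty set $I$ of charts, let $\mathcal O_I$ be the completed coordinate ring of their intersection $U_I$. Put
$$S_I=\mathcal O_I[[y_i:i\in I]]\Big/\Bigl(\sum y_i-p\Bigr),\qquad\mathfrak m=(y_i:i\in I).$$
We construct homomorphisms $F_I\colon\mathcal O_I\to S_I$ with three properties:

- $F_I$ is the Frobenius modulo $\mathfrak m$;
- $F_I(x)\in x^p(1+\mathfrak m)$ for each local equation $x$ of a component of $Z$;
- for $|I|\ge2$, setting $y_i=0$ gives the restriction of $F_{I\setminus i}$ to $U_I$.

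By étaleness, a map with the first two properties amounts to a free choice of one element $u\in\mathfrak m$ for each coordinate $x$. Here $F_I(x)=x^p(1+u)$ for the boundary coordinates, and $F_I(x)=x^p+u$ for the others. By induction on $|I|$, the third property prescribes $u$ modulo each $y_i$, compatibly on intersections. The $y_i$ form a regular sequence in $S_I$ in any order, so these prescriptions lift to $S_I$.

*The chain map.* Substitute $y_i=ps_i$, where the $s_i$ are barycentric coordinates on the simplex $\Delta^I$. For a Čech cochain $\eta=(\eta_J)$ of $j$-forms, define
$$(\Phi\eta)_I=p^{-j}\int_{\Delta^I}\sum_{J\subset I}w_J\wedge F_I^*\eta_J ,$$
where $w_J$ is the Whitney form of the face $\Delta^J$.

The pull-backs of $\mathrm dx$ and $\mathrm d\log x$ are divisible by $p$. So the integrand, including the factor $p^{-j}$, is a series $\sum_{k\ge0}p^k\theta_k$ with the following properties. Each $\theta_k$ is integral and has at most the poles allowed in $\Omega^\bullet(pE)$. It is a polynomial in the $s_i$ and $\mathrm ds_i$ of degree at most $k+c_0$, where $c_0$ depends only on $d$ and the cover.

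Integrating $\theta_k$ over $\Delta^I$ introduces a denominator dividing $(k+c_0)!$. For large $p$, the number $p^k/(k+c_0)!$ is a unit for $k=0$, is divisible by $p$ for $k\ge1$, and tends to zero. Hence $\Phi$ is well defined and integral, and only $\theta_0$ matters modulo $p$.

The map $\Phi$ is a composite of four chain maps: division of $j$-forms by $p^j$, the Whitney map, pull-back by the compatible family $(F_I)$, and integration over simplices.

*Reduction modulo $p$.* The map $\Phi$ respects the filtration by Čech degree. On the graded pieces modulo $p$, the source has zero differential, and $\Phi$ is the average over $s\in\Delta^I$ of $p^{-j}F_I^*$ at fixed $s$. Modulo $p$, functions are raised to the $p$-th power, and
$$p^{-1}F_I^*\mathrm d\log x=\mathrm d\log x+\mathrm d(u/p),\qquad p^{-1}F_I^*\mathrm dx=x^{p-1}\mathrm dx+\mathrm d(u/p).$$
Thus $\Phi$ induces the inverse Cartier operator from $\Omega^j(E)/p$ to $\mathcal H^j(\Omega^\bullet(pE)/p)$. This is an isomorphism by [DI, 4.2] and the projection formula.

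Moreover, $\Omega^\bullet(pE)\subset\Omega^\bullet(E')$ is a quasi-isomorphism modulo $p$. Indeed, add the components of $E'-pE$ one at a time. On each quotient, contraction with $x\partial_x$ is a homotopy between zero and multiplication by the new pole order, up to sign, and this order is prime to $p$.

So $\Phi$ is a quasi-isomorphism modulo $p$, and hence a quasi-isomorphism. The same argument applies to $E=E'=0$. ∎

### 3.3 Synthesis

**Theorem 3.5.** *Let $G$ be a compact connected Lie group with $\ell$ positive roots, and fix an integral basis of a faithful representation. Then $\kappa$ increases from $0$ to $\ell$. Put $t_i=\min\{t:\kappa(t)\ge i\}\in\mathbb Q_{>0}$. There are constants $c$ and $C$ such that, for large $n$ and all primes $p>\sqrt{Cn}$,*
$$\#\{i:pt_i\le n-c\}\le v_p(D_n)\le\#\{i:pt_i\le n+c\}. \tag{3.1}$$
*Consequently, (1.2) holds.*

*Proof.* Fix $t_0$. Only finitely many divisors $\lfloor tA\rfloor$ have $t\le t_0+1$, and $\Lambda(0)\mathbb Z_p=\mathbb Z_p$ for almost all $p$. So Lemmas 3.2–3.4 give, for almost all $p$ and $c\le n\le t_0p$,
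$$\kappa\Bigl(\frac{n-c}p\Bigr)\le v_p(D_n)\le\kappa\Bigl(\frac{n+c}p\Bigr). \tag{3.2}$$
By Proposition 2.1, $v_p(D_n)\le\ell$ whenever $p^2>Cn$. Hence $\kappa\le\ell$.

Let $f(g)$ be the product of the diagonal entries of $g$ and $g^{-1}$ at the highest weight of $V_{2\rho}$. For odd $p$, Schur orthogonality and Weyl's dimension formula give
$$\int f^{(p-1)/2}=\frac1{\dim V_{(p-1)\rho}}=p^{-\ell}. \tag{3.3}$$
There is $n_0$ with $f\in\mathbb Z_p\mathcal P_{n_0}$ for almost all $p$. So (3.2) shows that $\kappa$ reaches $\ell$.

Now take $t_0=t_\ell+1$. For $n\le t_0p$, (3.1) is (3.2). For $n>t_0p$, it follows because $v_p(D_n)$ is nondecreasing in $n$ and at most $\ell$.

By Proposition 2.1 and Chebyshev's estimate, the primes $p\le\sqrt{Cn}$ contribute $O(\sqrt n)$ to $\log D_n$. Also $\log L(x)=\sum_{p\le x}\log p+O(\sqrt x)$. Summing (3.1) gives the first part of (1.2), and the prime number theorem gives the second. ∎

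## 4 Matrix coefficients modulo $p$

We now develop tools for locating the thresholds. In this section the commutator subgroup of $G$ is assumed to be simply connected, as it is in both examples.

A finite set $\Pi$ of dominant weights is *saturated* if it is closed downwards in the dominance order. Let $\mathcal O(\Pi)\subset\mathbb Z_p[\mathbf G]$ consist of the functions whose Peter–Weyl components lie in $\Pi$. If $0\in\Pi$, define $k(\Pi)$ by
$$\int\mathcal O(\Pi)=p^{-k(\Pi)}\mathbb Z_p.$$
We write "$\le\mu$" for the saturated set generated by $\mu$, and $\nabla(\mu)$ for the dual Weyl module.

We use the good filtration of the coordinate ring ([Do], [J, II.4.20]). If $\mu$ is maximal in $\Pi$, then
$$\mathcal O(\Pi)/\mathcal O(\Pi\setminus\mu)\cong\nabla(\mu)\otimes\nabla(-w_0\mu), \tag{4.1}$$
and $\mathcal O(\le\mu)$ maps onto this quotient. It follows that $\mathcal O(\Pi_1\cup\Pi_2)=\mathcal O(\Pi_1)+\mathcal O(\Pi_2)$.

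Call $\mu$ *critical* if $\nabla(\mu)\otimes\mathbb F_p$ has a trivial quotient.

**Lemma 4.1.** *We have $k(\Pi)=\max\{k(\le\mu):\mu\in\Pi\text{ critical}\}$.*

*Proof.* Suppose that removing a maximal weight $\mu\ne0$ lowers $k$. Then integration induces an invariant surjection from (4.1) onto $\mathbb F_p$, so $\mu$ is critical. We may therefore remove noncritical maximal weights until none remain. Then apply the formula for unions. ∎

**Lemma 4.2.** *Fix a dominant coweight $\xi$ and an integer $b\ne0$. For almost all $p$ the following holds. If $0\in\Pi'\subset\Pi$ are saturated and $\langle\mu+2\rho,\xi\rangle=pb$ for all $\mu\in\Pi\setminus\Pi'$, then $k(\Pi)\le k(\Pi')+1$.*

*Proof.* By Harish-Chandra's theorem, a central element $z$ of the enveloping algebra acts on $V_\mu$ by
$$\prod_{\eta\in W\xi}\bigl(\langle\mu+\rho,\eta\rangle+\langle\rho,\xi\rangle-pb\bigr).$$
It is a polynomial in $p$ with fixed coefficients, so it is $p$-integral for almost all $p$. The factor $\eta=\xi$ shows that $z\,\mathcal O(\Pi)\subset\mathcal O(\Pi')$.

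At $\mu=0$, the factor $\eta=w_0\xi$ equals $-pb$. Modulo $p$, the other factors are fixed positive integers, because $\rho$ is regular. Hence $\int zf$ is a unit times $p\int f$. ∎

For dominant $\nu$, let $\Phi_\nu$ be the set of positive roots not orthogonal to $\nu$, and let $2\rho_\nu$ be their sum. Let $Y_\nu=\mathbf G/P$ be the flag variety on which the line bundle $\mathcal L_\nu$ is ample. Its dimension is $y=|\Phi_\nu|$, and its canonical bundle is $\mathcal L_{-2\rho_\nu}$.

**Proposition 4.3.** *Fix $t_0$. For almost all $p$, every critical weight $\mu\neq0$ with $\|\mu\|\le t_0p$ has the form*
$$\mu_\nu=p\nu-2\rho_\nu,$$
*where $\nu\neq0$ is a dominant element of the root lattice and, in characteristic zero,*
$$H^q(Y_\nu,\Omega^{y-q}\otimes\mathcal L_\nu)^G\ne0\quad\text{for some }q. \tag{4.2}$$
*For this $q$ there are $w\in W$ of length $q$ and distinct $\beta_1,\dots,\beta_q\in\Phi_\nu$ with*
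$$2\rho_\nu-\nu=(\rho-w\rho)+\beta_1+\dots+\beta_q. \tag{4.3}$$
*In particular, $\nu\le2\rho$.*

*Proof.* By the linkage principle [J, II.6.13], $\mu=p\nu+w'\rho-\rho$ with $\nu$ in the root lattice and $w'\in W$. Only finitely many $\nu$ can occur. For large $p$, such a weight is dominant exactly when $\nu$ is dominant and $w'\rho$ is positive on the positive coroots orthogonal to $\nu$.

Suppose that $w'$ is not the longest element with this property. Then some simple reflection $s$ gives a longer one $w's$, and $p\nu+w's\rho-\rho$ is dominant and smaller than $\mu$. In this situation $\nabla(\mu)$ is a quotient of $\Theta_s\nabla(\mu)$, where $\Theta_s$ is the wall-crossing functor [J, II.7.19]. This functor is self-adjoint and kills the trivial module [J, II.7.15]. So $\mu$ is not critical, a contradiction. Hence $w'$ is the longest such element, which means that $\mu=\mu_\nu$.

Over $\mathbb F_p$ we now have $\nabla(\mu)=H^0(Y_\nu,\Omega^y\otimes\mathcal L_\nu^p)$. The bundle $\mathcal L_\nu^p$ carries its canonical connection, through which the Lie algebra $\mathfrak g$ acts. For large $p$, Serre vanishing over $\mathbb Z$ gives two facts. The bundles $\Omega^j\otimes\mathcal L_\nu^p$ have no higher cohomology, and contraction
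$$\mathfrak g\otimes\nabla(\mu)\to H^0(\Omega^{y-1}\otimes\mathcal L_\nu^p)$$
is surjective. By Cartan's formula,
$$\mathbb H^y(\Omega^\bullet\otimes\mathcal L_\nu^p)=\nabla(\mu)/\mathfrak g\nabla(\mu),$$
and this module has a trivial quotient.

By the Cartier isomorphism, it is filtered by subquotients of the Frobenius twists of the groups $H^q(\Omega^{y-q}\otimes\mathcal L_\nu)$. One of these groups thus has a trivial composition factor. For almost all $p$, their composition factors are the same as in characteristic zero. This proves (4.2).

Finally, pull back to the full flag variety and filter $\Omega^{y-q}\otimes\mathcal L_\nu$ by line bundles. Their weights are $\nu-2\rho_\nu+\beta_1+\dots+\beta_q$. By Bott's theorem, a line bundle has invariant cohomology in degree $i$ exactly when its weight is $w\rho-\rho$ with $w$ of length $i$. This gives (4.3). ∎

## 5 Examples

### 5.1 Defining representation of $\mathrm U(N)$

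Here $\|\cdot\|$ is the $\ell^1$-norm. For $0\le m\le\lfloor N^2/4\rfloor$, let $r(m)$ be the least $r\ge0$ with $r(N-r)\ge m$.

**Theorem 5.1.** *For the defining representation of $\mathrm U(N)$,*
$$\kappa(t)=2m-r(m),\qquad m=\min\bigl(\lfloor t/2\rfloor,\lfloor N^2/4\rfloor\bigr).$$
*Consequently, $\gamma$ is given by (1.3).*

Thus $2m$ is a double threshold, except for $m=r(N-r)+1$ with $0\le r<\lfloor N/2\rfloor$, when it is simple. This gives (1.3).

*Proof of the upper bound.* For a dominant $\nu$ in the root lattice, let $s$ be the number of its positive entries and $m$ their sum. Put
$$\phi(\nu)=2m-s=\max_{0\le i\le N}\bigl(2(\nu_1+\dots+\nu_i)-i\bigr).$$
The maximum is attained only at $i=s$. We claim that $k(\le\mu_\nu)\le\phi(\nu)$ for all critical weights in Proposition 4.3, and argue by induction on $\nu$. The case $\nu=0$ is clear.

Let $\xi=(1^s,0^{N-s})$. Roots orthogonal to $\nu$ are orthogonal to $\xi$, so $\langle\mu_\nu+2\rho,\xi\rangle=pm$. Let $\Pi'$ consist of the dominant $\mu\le\mu_\nu$ with $\langle\mu,\xi\rangle<\langle\mu_\nu,\xi\rangle$. By Lemma 4.2,
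$$k(\le\mu_\nu)\le k(\Pi')+1.$$

Let $\mu_{\nu'}\in\Pi'$ be critical. For large $p$ we have $\nu'\le\nu$, so $\phi(\nu')\le\phi(\nu)$. If equality held, the maximizing index of $\nu'$ would also be maximizing for $\nu$. Then $\nu'$ would have the same $s$ and $m$, contradicting $\mu_{\nu'}\in\Pi'$. Hence $\phi(\nu')<\phi(\nu)$, and Lemma 4.1 completes the induction.

The condition $\nu\le2\rho$ gives $m\le s(N-s)$. Therefore $m\le\lfloor N^2/4\rfloor$ and $\phi(\nu)\le2m-r(m)$. This bound increases with $m$, and $\|\mu_\nu\|=2pm+O(1)$. Since $\mathcal P_n\subset\mathcal O(\{\|\mu\|\le n\})$, the upper bound follows from Lemma 4.1 and (3.2). ∎

*Proof of the lower bound.* Fix $1\le m\le\lfloor N^2/4\rfloor$. Put $r=r(m)$ and $u=pm-r(N-r)$. By (3.2), it suffices to show that $p^{2m-r}$ divides $D_{2u}$ for almost all $p$.

*Step 1: a generating function.* For a partition $\lambda$ of $u$ with at most $N$ parts, write $l_i=\lambda_i+N-i$. Let $\mathcal B$ be the set of those $\lambda$ for which $l$ is congruent modulo $p$ to a permutation of
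$$\epsilon=(0,1,\dots,r-1,\;0,1,\dots,N-r-1).$$
The Capelli operators act integrally on the polynomials of degree $u$ in the entries of $g$. Their eigenvalues are the elementary symmetric functions of $l$. By idempotent lifting, the projection $\mathrm{pr}$ onto the components in $\mathcal B$ is defined over $\mathbb Z_p$.

Let $a,b$ be matrices of indeterminates. We use the standard character expansion (see [Ba]) $\operatorname{tr}(ag)^u/u!=\sum_\lambda s_\lambda(ag)/H_\lambda$, where $H_\lambda$ is the hook product. Schur orthogonality gives
$$\mathcal Z:=\int\mathrm{pr}\Bigl(\frac{\operatorname{tr}(ag)^u}{u!}\Bigr)\frac{\operatorname{tr}(bg^{-1})^u}{u!}\,dg=\sum_{\lambda\in\mathcal B}\frac{s_\lambda(ab)}{H_\lambda^2\dim V_\lambda}.$$
By the integral expression, every monomial in $a,b$ with all exponents below $p$ has its coefficient in $D_{2u}^{-1}\mathbb Z_p$.

Let $x_1,\dots,x_N$ be the eigenvalues of $ab$, and let $\Delta$ be the Vandermonde product. We have $H_\lambda=\prod l_i!/\Delta(l)$ and $\dim V_\lambda=\Delta(l)/\prod_{i<N}i!$. Hence
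$$\Delta(x)\,\mathcal Z=\prod_{i<N}i!\;\sum_l\frac{\Delta(l)}{\prod_il_i!^2}\,x^l .$$
The sum is over all distinct vectors $l$ obtained by permuting some $\epsilon+pq$ with $q\in\mathbb N^N$ and $|q|=m$.

*Step 2: reduction modulo $p$.* For $l=\epsilon+pq$, Wilson's theorem gives
$$l_i!=(-p)^{q_i}q_i!\,\epsilon_i!\,(1+O(p)).$$
Moreover, $p^{-r}\Delta(l)$ is congruent to $\prod_{i\le r}(q_i-q_{r+i})$ times a unit independent of $q$. So $f=p^{2m-r}\mathcal Z$ lies in $\mathbb Z_p[e_1,\dots,e_N]$, where the $e_j$ are the elementary symmetric polynomials in $x$.

Modulo $p$, the terms of $\Delta f$ with exponent congruent to $\epsilon$ add up to a unit times $x^\epsilon\,\Gamma(x_1^p,\dots,x_N^p)$, where
$$\Gamma(x)=\sum_{|q|=m}\prod_{i\le r}(q_i-q_{r+i})\,\frac{x^q}{\prod_iq_i!^2}.$$

*Step 3: $\Gamma$ is nonzero in the coinvariant algebra $\mathbb Q[x]/(e_1,\dots,e_N)$.* Put
$$I(x)=\sum_q\frac{x^q}{q!^2},\qquad\psi(x)=\frac{xI'(x)}{I(x)}=\sum_k\psi_kx^k.$$
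Then $\Gamma$ is the part of degree $m$ of $\prod_iI(x_i)\prod_{i\le r}(\psi(x_i)-\psi(x_{r+i}))$. The first product is symmetric, so it equals $1$ in the coinvariant algebra. There we thus have
$$\Gamma=\prod_{i\le r}(1-\sigma_i)F.$$
Here $\sigma_i$ is the transposition $(i,r+i)$, and $F$ is the part of degree $m$ of $\prod_{i\le r}\psi(x_i)$:
$$F=\sum_{|\lambda|=m}\det(\psi_{\lambda_i-i+j})_{i,j\le r}\;s_\lambda(x_1,\dots,x_r).$$

The $S_r\times S_{N-r}$-invariants of the coinvariant algebra form the cohomology ring of a Grassmannian. The $s_\lambda$ with $\lambda$ in the $r\times(N-r)$ rectangle are a basis, and the other $s_\lambda$ vanish. Take
$$\lambda=\bigl((N-r)^{r-1},\,m-(r-1)(N-r)\bigr).$$
Since $m>(r-1)(N-r+1)$, its last part is at least $r$. So all indices $\lambda_i-i+j$ are positive.

The Bessel function $I$ has a product expansion $\prod_\zeta(1+x/\zeta)$ over infinitely many distinct positive numbers $\zeta$. Hence $\psi_k=(-1)^{k-1}\sum_\zeta\zeta^{-k}$ for $k\ge1$. By the Cauchy–Binet formula, the coefficient of $s_\lambda$ is a sum of products of two generalized Vandermonde determinants. These products are nonzero and have the same sign. Thus $F\ne0$.

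The $S_N$-module generated by $F$ is a quotient of the permutation module on $r$-subsets, which is $\bigoplus_{j\le r}S^{(N-j,j)}$. For $j<r$ we have $m>j(N-j)$, so there is no $S_j\times S_{N-j}$-invariant of degree $m$. Hence $S^{(N-j,j)}$ does not occur, and $S^{(N-r,r)}$ maps injectively. The element $\prod_i(1-\sigma_i)\{1,\dots,r\}$ is a nonzero polytabloid in $S^{(N-r,r)}$, and its image is $\Gamma$. So $\Gamma\ne0$.

*Step 4: extracting a moment.* For almost all $p$, Step 3 remains true over $\mathbb F_p$. We claim that $f\notin(e_1^p,\dots,e_N^p)$ modulo $p$. Indeed, $e_j^p=e_j(x^p)$, and $\mathbb F_p[x]$ is free over $\mathbb F_p[x^p]$ with $x^\epsilon$ among its monomial basis. If $f$ were in this ideal, then Step 2 would put $\Gamma$ in $(e_1,\dots,e_N)$. So $f$ contains, modulo $p$, a monomial $\prod e_j^{k_j}$ with all $k_j<p$.

We conclude with the antidiagonal device from the theory of Frobenius splitting [Kn]. Give $a_{ik}$ and $b_{ki}$ the weight $(i+k)^2$. By the Cauchy–Schwarz inequality, the unique term of least weight in
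$$e_j(ab)=\sum_{|I|=|J|=j}\det a_{IJ}\det b_{JI}$$
is $\prod_{i+k=j+1}a_{ik}b_{ki}$. These monomials are squarefree and involve disjoint sets of variables. Therefore the products $\prod e_j^{k_j}$ with all $k_j<p$ are linearly independent modulo $(p,a_{ik}^p,b_{ki}^p)$, while the other products vanish.

So some monomial in $a,b$ with all exponents below $p$ has a unit coefficient in $f$. By Step 1, $p^{2m-r}$ divides $D_{2u}$. ∎

### 5.2 Irreducible 7-dimensional representation of $G_2$

In [DM] this representation is written in the orthonormal basis of imaginary octonions. For odd $p$, the $\mathbb Z_p$-span of the octonion units is a split octonion algebra. Over $\mathbb Z_p$ that basis is therefore equivalent to an integral one. Its moments have the least common denominator $D_n$ up to a power of $2$.

**Theorem 5.2.** *For almost all $p$ and all $n\le7p$, the valuation $v_p(D_n)$ is the number of entries of*
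$$(p-5,\quad3p-6,\quad3p-5,\quad5p-6,\quad5p-5,\quad6p-6)$$
*that are at most $n$. Hence the thresholds are $1,3,3,5,5,6$, and $\gamma=\frac{67}{30}$.*

*Proof.* Write weights as $(x,y)=x\alpha_1+y\alpha_2$, with $\alpha_1$ short. The positive roots are
$$(1,0),\ (0,1),\ (1,1),\ (2,1),\ (3,1),\ (3,2).$$
The fundamental weights are $\omega_1=(2,1)$ and $\omega_2=(3,2)$, and $2\rho=(10,6)$. A dominant weight $(x,y)$ has norm $y$. The values of $\rho-w\rho$ are as follows.

| length of $w$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\rho-w\rho$ | $(1,0)$, $(0,1)$ | $(4,1)$, $(1,2)$ | $(6,2)$, $(4,4)$ | $(9,4)$, $(6,5)$ | $(10,5)$, $(9,6)$ |

*Step 1: critical weights.* There are thirteen nonzero dominant weights $\nu\le2\rho$. We show that six of them fail (4.2).

For $\nu=(4,2)$ and $(8,4)$, the variety $Y_\nu$ is the five-dimensional quadric and $\mathcal L_\nu=\mathcal O(k)$ with $k=2,4$. By Snow's theorem [S], for $0<k<5$ the group $H^q(\Omega^{5-q}(k))$ vanishes unless $k=5-2q$. So both weights are excluded.

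For the other four, put $\beta=2\rho_\nu-\nu$, and let $\mathfrak n^-$ be spanned by the negative root vectors. The group in (4.2) is the case $i=q$ of
$$\mathsf H^i=H^i\bigl(\mathfrak n^-,\Lambda^q(\mathfrak g/\mathfrak p)\bigr)_\beta .$$
The filtration by line bundles gives a spectral sequence converging to $\mathsf H^\bullet$. It has one generator in degree $i$ for each solution of (4.3) in which $w$ has length $i$.

For $\nu=(8,5)$ we have $\beta=(2,1)$. For $\nu=(7,4)$ and $(6,4)$ we have $\beta=(3,2)$. In these cases (4.3) forces $q=1$. There is one generator in degree $0$, one in degree $1$, and no other. The root vector $e_\beta\in\mathfrak g/\mathfrak p$ is not killed by $\mathfrak n^-$. Hence $\mathsf H^0=0$, and so $\mathsf H^1=0$.

For $\nu=(3,2)$ we have $\beta=(6,4)$, and $\Phi_\nu$ omits only $(1,0)$. Now (4.3) forces $q=2$. There are two generators, in degrees $1$ and $2$, coming from
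$$\beta=(0,1)+(3,1)+(3,2)=(1,2)+(2,1)+(3,1).$$
It thus suffices to prove that $\mathsf H^1=0$.

Let $f_1,f_2$ be the negative simple root vectors. A 1-cocycle of weight $\beta$ sends $f_1$ to $0$ and $f_2$ to $\lambda v$, where $v=e_{(3,1)}\wedge e_{(3,2)}$. The Serre relation $[f_2,[f_2,f_1]]=0$ gives
$$\lambda\,(2f_2f_1-f_1f_2)v=0.$$
Here $f_2v=0$, while $f_2f_1v$ is a nonzero multiple of $e_{(2,1)}\wedge e_{(3,1)}$. So $\lambda=0$, and the cocycle vanishes.

The remaining weights are $\nu=(2,1),(5,3),(6,3),(9,5),(10,5),(10,6)$ and $(9,6)$. By Proposition 4.3, a nonzero critical weight of norm at most $7p$ belongs to the increasing chain
$$\begin{aligned}\mu_1&=(2p-10,\,p-5),&\mu_2&=(5p-10,\,3p-6),&\mu_3&=(6p-10,\,3p-5),\\ \mu_4&=(9p-10,\,5p-6),&\mu_5&=(10p-10,\,5p-5),&\mu_6&=(10p-10,\,6p-6),\end{aligned}$$
or equals $\mu'=(9p-9,\,6p-6)\le\mu_6$.

*Step 2: counting.* Put $k_i=k(\le\mu_i)$ and $k_0=0$. For $i\le5$, the first coordinate of $\mu_i+2\rho$ is a fixed multiple of $p$. Remove the single weight $\mu_i$ by Lemma 4.2 and apply Lemma 4.1. This gives $k_i\le k_{i-1}+1$.

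For $i=6$, use the second coordinate to remove all weights with $y=6p-6$ at once, including $\mu_6$ and $\mu'$. This gives $k_6\le k_5+1$.

On the other hand, $\mu_6=2(p-1)\rho$, so $k_6\ge6$ by (3.3). Hence $k_i=i$ for all $i$. By Lemma 4.1, $k(\{\|\mu\|\le n\})$ is the number stated in the theorem.

*Step 3: comparison with $\mathcal P_n$.* It remains to show that $\mathbb Z_p\mathcal P_n=\mathcal O(\{\|\mu\|\le n\})$ for almost all $p$ and all $n$. The inclusion from left to right is clear.

For $n\le2$, equality holds rationally, since $V^{\otimes2}=\mathbb C\oplus V\oplus V_{\omega_2}\oplus V_{2\omega_1}$. It therefore holds for almost all $p$.

On the quotients (4.1), multiplication induces the Cartan products $\nabla(\mu)\otimes\nabla(\omega_i)\to\nabla(\mu+\omega_i)$, which are surjective [J, II.14.20]. The norm is additive on dominant weights. Induction along the dominance order thus gives $\mathcal O(\le\mu)\subset\mathbb Z_p\mathcal P_{\|\mu\|}$, as required. ∎

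**Remark 5.3.** Schur orthogonality alone cannot detect the four middle thresholds. Any two positive coroots of $G_2$ are linearly independent modulo a large prime $p$. So for $\|\mu\|=O(p)$, Weyl's formula shows that $v_p(\dim V_\mu)$ is $0$, $1$ or $6$. The powers $p^2,\dots,p^5$ in Theorem 5.2 appear in the moments before the denominator $\dim V_\mu$ of any such orthogonality relation of that degree is divisible by $p^2$.
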